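# The Cost of Pruning Bilinear Value Functions with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solvers for Risk-Sensitive POMDPs must decide whether a value function that is bilinear in belief and wealth is dominated by $m$ others. The test of Marecki and Varakantham needs order $1/\epsilon$ linear programs to reach additive accuracy $\epsilon$. We study how far this can be reduced when the number $S$ of states is fixed and the coefficients lie in $[-1,1]$. Let $\alpha(S)$ be the best exponent of $1/\epsilon$ for algorithms that access the functions only by solving a linear program over beliefs at chosen wealth levels. We prove three results: (i) $\alpha(2)=1/2$, and $1/2<\alpha(S)\le 1-1/S$ for $S\ge3$; (ii) $1-\alpha(S)$ lies between $\Omega(1/(\sqrt S\log S))$ and $O(\log S/S^{1/3})$; and (iii) under the Strong Exponential Time Hypothesis, for every $\delta>0$ and $C$ there is a constant $S$ at which no algorithm, whatever its access to the functions, runs in time $O(m^C\epsilon^{-(1-\delta)})$. The lower bounds already arise in two-step planning problems with two more states and a concave utility with one kink.

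**Keywords:** POMDPs, Risk Sensitivity, Pruning, Lower Bounds

## 1. INTRODUCTION

POMDP solvers stay manageable by discarding plans that are never the best. For a risk-neutral agent, one linear program decides whether a plan can be discarded. Marecki and Varakantham [10] extended this approach to piecewise linear utilities. Their plans have piecewise bilinear values, and their dominance test is a non-convex program in the belief and one scalar, the wealth. They relax it to a linear program whose error is proportional to the length of the wealth interval. Accuracy $\epsilon$ thus follows from cutting the wealth range into $O(1/\epsilon)$ pieces.

This is also the cost of maximizing an arbitrary Lipschitz function of one variable. It is natural to ask whether the bilinear structure is worth anything more. NP-hardness results for one-parameter programs (see Section 6) do not answer this, since they let the dimension grow.

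We show that the structure gives a polynomial saving for every fixed number of states, and that the saving vanishes as this number grows. The saving is larger than a volume argument suggests: it is at least about $S^{-1/2}$ in the exponent, where volume gives order $1/S$. It is at most about $S^{-1/3}$. Both bounds come from one question, namely how large a matrix of rank $S$ can be if its signs record an ordering and its entries near the diagonal are not small.

## 2. MOTIVATION

Suppose there are two states, and a plan exceeds its two competitors by

$$f_1=w\,(b_1-b_2),\qquad f_2=(w-1)(b_1-b_2),\qquad w\in[0,1].$$

Since $(1-w)f_1+wf_2=0$, the plan never beats both, and it can be pruned.

On an interval $[u,v]$, Programs (17) and (18) of [10] replace $wb$ by any vector $x$ with $ub\le x\le vb$. The choice $b=(\frac12,\frac12)$, $x=(\frac v2,\frac u2)$ makes both advantages equal to $(v-u)/2$. So these programs need at least $1/(2\epsilon)$ intervals to prune the plan at tolerance $\epsilon$.

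The difficulty is that the dominating mixture changes with $w$. However, the mixtures for $w=0$ and $w=1$ can be blended to cover every level between them. Our algorithms reuse distant mixtures in this way. Our lower bounds show when that cannot help.

## 3. THE PRUNING PROBLEM

Fix a wealth interval on which all value functions are bilinear, and rescale it to $[0,1]$. Let $S\ge2$ be the number of states. After scaling, the advantages of the tested plan over its competitors are

$$f_i(b,w)=b\cdot(d_i+wc_i),\qquad c_i,d_i\in[-1,1]^S,\quad i=1,\dots,m,$$

where $b$ ranges over beliefs. Put

$$g(w)=\max_b\min_i f_i(b,w),\qquad G=\max_{w\in[0,1]}g(w).$$

The function $g$ is 1-Lipschitz, and Program (16) of [10] asks whether $G>0$. The *pruning problem* is to compute $G$ within a given $\epsilon\in(0,\frac12]$. By Lemma 1 in the Appendix, every instance arises at the first decision epoch of a two-step Risk-Sensitive POMDP with $S+2$ states.

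A *probe* at $u$ solves the linear program for $g(u)$. It returns the value, some optimal belief, and some optimal dual solution. The last is a convex combination $(\bar d_u,\bar c_u)$ of the pairs $(d_i,c_i)$ with

$$\bar d_u+u\bar c_u\le g(u)\mathbf 1. \tag{1}$$

We call it a *certificate*. Let $Q_S(\epsilon)$ be the least worst-case number of probes, over all $m$, of a deterministic algorithm that sees the instance only through probes. Define

$$\alpha(S)=\limsup_{\epsilon\to0}\frac{\log Q_S(\epsilon)}{\log(1/\epsilon)}.$$

An instance has $N$ *revivals* if there are a number $\Gamma$ and levels $u_1<w_1<\dots<u_N<w_N$ with $g(u_k)\le\Gamma$ and $g(w_k)\ge\Gamma+\epsilon$. For $\Gamma=0$, the plan becomes useless and then useful again $N$ times as wealth rises. Let $N_S(\epsilon)$ be the largest possible $N$.

Logarithms are binary, and a subscript on $O$ or $\Omega$ shows what the constant may depend on.

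**Theorem 1.** *The pruning problem can be solved with $O_S(\epsilon^{-(1-1/S)})$ probes and $O_S\big((m+\log\frac1\epsilon)\,\epsilon^{-(1-1/S)}\big)$ arithmetic operations in total.*

**Theorem 2.** *There is an absolute constant $K$ such that, for $B=K\sqrt S\log S$,*

$$N_S(\epsilon)\le4\sqrt S\,\epsilon^{-B/(B+1)},\qquad Q_S(\epsilon)\le1+2N_S(\epsilon)\lceil\log(1/\epsilon)\rceil.$$

**Theorem 3.** *Both $N_S(\epsilon)$ and $Q_S(\epsilon)$ are $\Omega_S(\epsilon^{-a_S})$, where $a_2=1/2$, $a_S>1/2$ for $S\ge3$, and $a_S\ge1-O(\log S/S^{1/3})$. The bound on probes also holds for randomized algorithms with success probability $2/3$.*

The Strong Exponential Time Hypothesis (SETH) [6] states that no $\delta>0$ allows $q$-SAT on $n$ variables to be solved in time $O(2^{(1-\delta)n})$ for every $q$.

**Theorem 4.** *Assume SETH. For all $\delta>0$ and $C>0$ there is an $S$ such that no algorithm solves the pruning problem with $S$ states in time $O((m\Lambda)^C\epsilon^{-(1-\delta)})$, where $\Lambda$ is the largest bit length of an input number.*

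## 4. PRUNING WITH FEWER PROBES

Both algorithms work in rounds with widths $h=1,\frac12,\frac14,\dots$, starting from the single interval $[0,1)$. In each round they probe the left endpoint of every remaining interval $[u,u+h)$. Let $\Gamma$ be the largest value seen so far. They *close* some intervals on which $g\le\Gamma+\epsilon$ is guaranteed, and halve the others.

Once $h\le\epsilon$, all intervals are closed by the Lipschitz property. The final $\Gamma$ then satisfies $\Gamma\le G\le\Gamma+\epsilon$. The two algorithms differ only in their closing rule.

### 4.1 A Fast Closing Rule

We first prove Theorem 1. If $\bar c_u=0$, then (1) holds at every wealth level, and we close the interval.

Otherwise let $\rho=\epsilon/h<1$ and tile $\mathbb R^S$ by cubes of side $\rho$. The *type* of the interval is the cube containing $\bar c_u/\|\bar c_u\|_\infty$. There are $O_S(\rho^{-(S-1)})$ types. We keep the rightmost interval of each type and close the rest.

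To justify this, let $v\ge u+h$ be the left endpoint of an interval of the same type. For $p=\|\bar c_u\|_\infty/\|\bar c_v\|_\infty$ we have $\|\bar c_u-p\bar c_v\|_\infty\le\rho$. Given $w\in[u,u+h)$, put $\lambda=p(w-u)/(v-w)\ge0$. By (1),

$$(\bar d_u+w\bar c_u)+\lambda(\bar d_v+w\bar c_v)\le(1+\lambda)\Gamma\mathbf 1+(w-u)(\bar c_u-p\bar c_v)\le\big((1+\lambda)\Gamma+\epsilon\big)\mathbf 1.$$

Dividing by $1+\lambda$ gives a mixture of competitors that proves $g(w)\le\Gamma+\epsilon$.

A round therefore keeps at most $\min\{1/h,\ O_S((h/\epsilon)^{S-1})\}$ intervals. The two terms balance at $h=\epsilon^{1-1/S}$, and the sum over rounds is geometric on both sides of this value. This gives the bound on probes.

In fixed dimension, a linear program and an optimal basis can be found in $O_S(m)$ operations [4]. The certificate is computed from the basis. Finding and sorting the types costs $O_S(\log\frac1\epsilon)$ per probe. ∎

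### 4.2 Ordered Matrices

Call a square matrix *ordered* if its entries are nonnegative above the diagonal and nonpositive below it. Principal submatrices inherit this property.

The factorization norm $\gamma_2(F)$ is the least value of $\max_t\|c_t\|_2\cdot\max_s\|b_s\|_2$ over all representations $F(t,s)=c_t\cdot b_s$. It is a norm [8]. It bounds every entry and does not increase on submatrices. By projecting the vectors, it is attained in dimension $\operatorname{rank}F$.

**Proposition.** *There is an absolute constant $K$ such that the following holds for $B=K\sqrt S\log S$. Every ordered matrix $F$ of rank at most $S$ and order $n\ge2^B$ has a principal submatrix $F'$ of order at least $2^{-B}n$ with $\gamma_2(F')\le\gamma_2(F)/2$.*

*Proof.* We may assume $\gamma_2(F)=1$ and $F(t,s)=c_t\cdot b_s$, with all vectors in the unit ball of $\mathbb R^S$. Put $\tau=1/128$ and $a=\tau/(4\sqrt S)$. We break the proof into four stages. The first three apply to any index set $X$ with $|X|\ge2^{K_1\sqrt S}$, where $K_1$ is a large absolute constant.

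**Stage 1:** Find a nonnegative block with mean at most $a$.

Take $k=\lceil e^{1+\pi/a}\rceil$ consecutive groups of $\lfloor|X|/k\rfloor$ indices of $X$. Let $\tilde c_i,\tilde b_i$ be the mean vectors of group $i$. Hilbert's inequality [12] states that $|\sum_{i\ne j}x_iy_j/(j-i)|\le\pi\|x\|_2\|y\|_2$. Applying it to each coordinate, and then Cauchy–Schwarz, gives

$$\sum_{i\ne j}\frac{\tilde c_i\cdot\tilde b_j}{j-i}\le\pi k.$$

Every term is nonnegative because $F$ is ordered. Also $\sum_{i<j}1/(j-i)\ge k(\ln k-1)\ge\pi k/a$. Hence $\tilde c_i\cdot\tilde b_j\le a$ for some $i<j$. Call these two groups $I$ and $J$.

**Stage 2:** Find a sub-block with mean square at most $16a^2$.

We use Gaussian rounding, as in [14]. For this stage only, add one private coordinate to the $c$'s and another to the $b$'s, so that all become unit vectors. Draw $r=\lceil2/a\rceil$ independent standard Gaussian vectors. Let $I'$ contain those $t\in I$ for which $c_t$ has nonnegative product with all of them. Let $J'$ contain those $s\in J$ for which $b_s$ has nonpositive product with all of them.

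A pair $(t,s)$ lies in $I'\times J'$ with probability $\chi(F(t,s))^r$, where $\chi(x)=\arccos(x)/(2\pi)$. Put $\chi_0=\chi(2a)\in[\frac16,\frac14]$.

At least half of the pairs have $F\le2a$, and each of these survives with probability at least $\chi_0^r$. If $F=xa$ with $x\ge4$, then $\chi'\le-1/(2\pi)$ gives

$$\chi(F)\le\chi_0\big(1-2(x-2)a/\pi\big)\le\chi_0e^{-(x-2)a/2}.$$

Such a pair survives with probability at most $\chi_0^re^{2-x}$. Since $x^2e^{2-x}<3$ for $x\ge4$,

$$\mathbb E\sum_{I'\times J'}(16a^2-F^2)\ge\big(\tfrac12\cdot12-3\big)a^2\chi_0^r|I||J|.$$

Fix an outcome that reaches this bound. The mean of $F^2$ on $I'\times J'$ is at most $16a^2$, and $|I'||J'|\ge\frac3{16}6^{-r}|I||J|$. So both sets have size at least $2^{-O(\sqrt S)}|X|$.

**Stage 3:** Turn the sub-block into a reflection.

Let $\Sigma$ be the mean of $b_sb_s^{\top}$ over $J'$. Let $\Pi$ be the orthogonal projection onto its eigenvectors with eigenvalue above $\tau/S$, and let $\Pi^\perp$ be the complementary projection. The mean of $\|\Pi^\perp b_s\|^2$ over $J'$ is at most $\tau$. Since $\Sigma\succeq(\tau/S)\Pi$, the mean of $\|\Pi c_t\|^2$ over $I'$ is at most $16a^2S/\tau=\tau$.

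By Markov's inequality, a set $X_-$ containing at least half of $I'$ has $\|\Pi c_t\|\le\frac18$. Likewise, a set $X_+$ containing at least half of $J'$ has $\|\Pi^\perp b_s\|\le\frac18$. For the reflection $V=\Pi-\Pi^\perp$,

$$c_t\cdot b_s=-c_t^\top Vb_s+2(\Pi c_t)\cdot b_s=c_t^\top Vb_s+2c_t\cdot(\Pi^\perp b_s).$$

Thus for *each* sign $\sigma$ there is a set $X_\sigma\subseteq X$, of size at least $2^{-K_1\sqrt S}|X|$, such that

$$\gamma_2\big(F(t,s)-\sigma c_t^\top Vb_s\big)\le\tfrac14\quad\text{on }X_\sigma\times X_\sigma. \tag{2}$$

**Stage 4:** Choose signs that make the reflections cancel.

Repeat Stages 1–3 for $T=\lceil32\ln(2S)\rceil$ steps, each time passing from $X$ to $X_\sigma$. Let $W$ be the running sum of the signed reflections $\sigma V$, and put $\Phi(W)=\operatorname{tr}e^{W/4}+\operatorname{tr}e^{-W/4}$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$ for symmetric $Y,Z$. Since $V^2$ is the identity, it shows that the average of $\Phi(W+\sigma V)$ over the two signs is at most $\cosh(\frac14)\Phi(W)\le e^{1/32}\Phi(W)$. Always choose the better sign. At the end,

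$$e^{\|W\|/4}\le2Se^{T/32}\le e^{T/16},$$

so $\|W/T\|\le\frac14$.

All $T$ instances of (2) hold on the final index set. Averaging them shows that $F(t,s)-c_t^\top(W/T)b_s$ has norm at most $\frac14$ there. The subtracted matrix also has norm at most $\frac14$, so $\gamma_2(F')\le\frac12$. The order has dropped by a factor of at most $2^{TK_1\sqrt S}\le2^B$, for a suitable $K$. ∎

Suppose that the diagonal entries of $F$ are all at least $\mu>0$. The Proposition can be applied $j=\lfloor(\log n)/B\rfloor$ times, and it leaves a nonempty matrix. Hence $\mu\le2^{-j}\gamma_2(F)$, which gives

$$n\le\big(2\gamma_2(F)/\mu\big)^B. \tag{3}$$

### 4.3 A Closing Rule That Uses All Certificates

We now prove Theorem 2. Given $N$ revivals, let $b_j$ be an optimal belief at $w_j$, and put $F(k,j)=\bar c_{u_k}\cdot b_j$. Then

$$b_j\cdot(\bar d_{u_k}+w_j\bar c_{u_k})\ge\Gamma+\epsilon,\qquad b_j\cdot(\bar d_{u_k}+u_k\bar c_{u_k})\le\Gamma.$$

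Subtracting gives $(w_j-u_k)F(k,j)\ge\epsilon$. So $F$ is ordered. It has rank at most $S$, and $\gamma_2(F)\le\sqrt S$.

At least $N/2$ indices have $w_k-u_k\le2/N$, and their diagonal entries are at least $\epsilon N/2$. By (3), $N/2\le(4\sqrt S/(\epsilon N))^B$. Solving for $N$ gives the first bound.

For the second bound, let $\hat g$ be defined like $g$, with the certificates found so far as the competitors. Then $\hat g\ge g$, and $\hat g(u)\le\Gamma$ at every probed level. Close an interval if $\hat g\le\Gamma+\epsilon$ on it. This test uses no probes.

Each kept interval contains a level with $\hat g>\Gamma+\epsilon$, while $\hat g\le\Gamma$ at its left endpoint. The intervals kept in one round are therefore revivals of the instance $\hat g$, and there are at most $N_S(\epsilon)$ of them. Each causes two more probes, and only $\lceil\log(1/\epsilon)\rceil$ rounds keep any interval. ∎

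## 5. LIMITS OF PRUNING

An *$(n,\mu)$-ladder* consists of beliefs $\varphi_0,\dots,\varphi_{n-1}$ and vectors $\psi_0,\dots,\psi_{n-1}\in[-1,1]^S$ with

$$\psi_t\cdot\varphi_t=0,\qquad\operatorname{sign}(s-t)\,\psi_t\cdot\varphi_s\ge\mu\quad(s\ne t).$$

Call $\beta>0$ *attainable* with $S$ states if there is an integer $R\ge2$ such that every power $n$ of $R$ has a ladder with $\mu=\Omega_S(n^{-1/\beta})$. We also require that the ladder and $\mu$ are rational, have $O_S(\log n)$-bit entries, and can be computed in time polynomial in $n$.

Lemma 3 in the Appendix shows that $\beta=1$ is attainable with two states, that some $\beta>1$ is attainable with three, and that $\beta=\Omega(S^{1/3}/\log S)$ is attainable with $S$. Padding with zeros preserves attainability as $S$ grows.

### 5.1 Probes and Revivals

We prove Theorem 3 with $a_S=\beta/(\beta+1)$. Take an $(n,\mu)$-ladder with $\mu/(4n)>\epsilon$. For small $\epsilon$ we can choose $n=\Omega_S(\epsilon^{-\beta/(\beta+1)})$. To the window $J_t=[t/n,(t+1)/n]$ assign the two functions

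$$(w-t/n)\,\psi_t\cdot b,\qquad(w-(t+1)/n)\,\psi_t\cdot b.$$

Let $w\in J_t$. A convex combination of these two functions vanishes for every belief, so $g(w)\le0$. At the belief $\varphi_t$ both functions vanish. Every other function is a product of two factors with compatible signs, so it is nonnegative there. Hence $g\equiv0$, and a probe in $J_t$ can be answered with $\varphi_t$ and that convex combination.

Now *erase* window $t$ by replacing its two functions with the constant $1$. The answers assigned to all other windows remain valid. At $\varphi_t$ and the midpoint of $J_t$, every function is now at least $\mu/(2n)>2\epsilon$.

Assign shared endpoints to one window each. An algorithm must distinguish the original instance from each of the $n$ erased ones, and a probe rules out only one of them. A deterministic algorithm thus needs $n$ probes.

If a randomized algorithm makes fewer than $n/3$ probes, then on the original instance it visits some window with probability below $1/3$. Erasing that window changes its output distribution by less than $1/3$ in total variation. So it cannot succeed with probability $2/3$ on both instances.

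Finally, erasing all odd windows at once gives $\lfloor n/2\rfloor$ revivals with $\Gamma=0$. ∎

### 5.2 Running Time

We now prove Theorem 4. The wealth will hold a truth assignment in a constant number of large digits. Ladders make the digits readable at an accuracy not much finer than the spacing between assignments.

Assume $\delta<1$, and suppose that the stated algorithm exists for every $S$. Fix $\beta\ge2/\delta$ that is attainable with $S_0$ states and radix $R$. Consider a $q$-CNF formula on $n$ variables, with $q\ge2$. Let $k\ge q$ be a constant chosen below.

**Stage 1:** Encode assignments.

Split the variables into $k$ blocks of size at most $\lceil n/k\rceil$. Let $M$ be the least power of $R$ with $M\ge2^{\lceil n/k\rceil}$, and take an $(M,\mu)$-ladder. A digit $x_i\in\{0,\dots,M-1\}$ assigns block $i$ through its low-order bits. Put $\theta_l=(8M)^{-l}$.

For each $q$-element set $T$ of blocks, let $A_T$ be the set of digit tuples that satisfy all clauses inside those blocks. If some $A_T$ is empty, the formula is unsatisfiable, so assume that none is.

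Introduce vectors $y_i,y_{il}\in\mathbb R^{S_0}$ for $1\le i,l\le k$. Their intended values are

$$y_i=\varphi_{x_i},\qquad y_{il}=(x_l/M)\,\varphi_{x_i}.$$

Let $y_T$ collect those with all indices in $T$. It has $E=(q+q^2)S_0$ coordinates. Let $P_T$ be the convex hull of its intended values over $A_T$. Consider the conditions

$$\operatorname{dist}_1(y_T,P_T)\le\eta\ \ \text{for all }T,\qquad\Big\|\sum_lM\theta_ly_{il}-wy_i\Big\|_\infty\le\eta\ \ \text{for all }i, \tag{4}$$

where $\operatorname{dist}_1$ is the $\ell_1$ distance.

A satisfying assignment meets (4) with $\eta=0$ and $w=\sum_l\theta_lx_l$. Conversely, by Lemma 4 in the Appendix, the formula is satisfiable if (4) holds for some $y$ and some $w\in[0,1]$ with

$$\eta=\frac1{q(S_0+2)}\Big(\frac\mu{32M}\Big)^k. \tag{5}$$

**Stage 2:** Write (4) as a pruning problem.

By duality, $\operatorname{dist}_1(y_T,P_T)$ is the maximum of $\nu\cdot y_T-\zeta$ subject to $\|\nu\|_\infty\le1$ and $\zeta\ge\nu\cdot Y$ for every generator $Y$ of $P_T$. This polyhedron is pointed and does not depend on $y$. It has at most $(M^q+2E)^{E+1}$ vertices, each with $|\zeta|\le E$.

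Form the functions $\zeta-\nu\cdot y_T$ for all these vertices and all $T$. Add the coordinates of $\pm(\sum_lM\theta_ly_{il}-wy_i)$ for all $i$. Condition (4) says exactly that all these functions are at least $-\eta$.

Let $L=(k+k^2)S_0$ be the number of coordinates of $y$, and use $S=L+1$ states. Substitute $Lb(j)$ for the $j$th coordinate of $y$, and multiply constant terms by $\sum_sb(s)=1$. Every $y\in[0,1]^L$ comes from a belief. Add $\eta/2$ to each function and divide by $3L$, with $\eta$ as in (5). The coefficients now lie in $[-1,1]$.

We have $G\ge\eta/(6L)$ if the formula is satisfiable, and $G\le-\eta/(6L)$ otherwise. So accuracy $\epsilon=\eta/(7L)$ decides the formula.

**Stage 3:** Count.

For fixed $q$ and $k$, the number $S$ is constant and $M=O(2^{n/k})$. Also $\Lambda=O(n)$ and $1/\epsilon=O(2^{(1+1/\beta)n})$.

Both $m$ and the construction time are $M^{O(1)}\operatorname{poly}(n)$, with an exponent that does not depend on $k$. Choose $k$ so large that $m^C$ and the construction time are at most $2^{\delta n/4}\operatorname{poly}(n)$.

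Since $(1-\delta)(1+1/\beta)\le1-\delta/2$, the formula is decided in time $2^{(1-\delta/4)n}\operatorname{poly}(n)$. This holds for every $q$, which contradicts SETH. ∎

## 6. CONCLUSIONS AND RELATED WORK

The $1/\epsilon$ cost of the dominance test of [10] can be improved polynomially for every fixed number of states. No polynomial improvement holds for all fixed numbers at once. This is unconditional for probes, and it holds under SETH for running time.

Three limits should be noted. We do not close the gap between $S^{-1/2}$ and $S^{-1/3}$. Theorem 2 counts probes only, since its closing rule need not be cheap to evaluate. Finally, our bounds concern pruning over all beliefs and wealth levels, and say nothing about planning from one given starting point.

In unbounded dimension, linear programs with one parameter in the constraint matrix are NP-hard to optimize. This follows from Matsui [11], and their complexity is studied by Boveroux et al. [3]. Derval et al. [5] give interval bounds for such programs, including bounds from solutions that vary with the parameter, and an adaptive refinement algorithm. We know of no earlier bounds on the accuracy exponent as a function of the dimension. Sugishita and Carvalho [17] encode truth assignments in the digits of one variable for bilevel programs. Section 5.2 shares that idea, and its local distributions follow Sherali and Adams [15].

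The Proposition draws on communication complexity. Hilbert matrices are a known tool for the greater-than matrix [16]. Stage 2 of its proof adapts Rothvoß's proof [14] of Lovett's square-root bound [9]. Stages 3 and 4 replace the rank-halving step of Nisan and Wigderson [13], which needs an exactly monochromatic block. They use matrix hyperbolic cosine balancing [18] instead.

The third construction in Lemma 3 is the standard route to low approximate rank through random projection [1, 7]. On its own, it needs a dimension that grows with the ladder. Lemma 2 removes that growth using the Heisenberg group law. That lemma and the three-state example are similar in spirit to the fractal vertical curves of Antonelli and Young [2].

## APPENDIX

**Lemma 1.** *For every instance there is a Risk-Sensitive POMDP with $S+2$ states, $m+1$ actions, one observation, horizon 2 and utility $U(x)=\min(x,0)$ that has the following property. At initial wealth $w\in[0,1]$, the largest advantage, over initial beliefs, of starting with action 0 over the best other first action is $g(w)/4$.*

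*Proof.* Add two absorbing states $+$ and $-$. In these states, actions $1,\dots,m$ pay $+6$ and $-6$ respectively, and action 0 pays $-8$.

Put $c_0=d_0=0$. In an original state $s$, action $i$ leads to $-$ with probability $p=\frac12-c_i(s)/4$, and to $+$ otherwise. It pays $6-(2+d_i(s)/4)/p$, which lies in $[-3,\frac{11}3]$.

Action 1 is always optimal at the second step. From $s$, the final wealth is then negative exactly when the process moves to $-$. So the expected utility of first action $i$ is

$$pw-2-d_i(s)/4=w/2-2-\big(d_i(s)+wc_i(s)\big)/4.$$

On beliefs over the original states, the advantage of action 0 over action $i$ is therefore $f_i/4$. From either added state it is at most $-1$. Since $g/4\ge-\frac12$, placing belief on the added states cannot increase the maximum. ∎

For triples $(x_a,p_a,y_a)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$, write

$$F(a,b)=y_b-y_a-p_a\cdot(x_b-x_a).$$

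**Lemma 2.** *Suppose that $R\ge2$ rational triples satisfy $\|x_a\|_2,\|p_a\|_2\le1$ and $\mu_0\le\operatorname{sign}(b-a)F(a,b)\le H$ for $a\ne b$. Let $\rho\in(0,\frac12]$ be rational, and put $H'=(H+8\rho)/(1-\rho^2)$. If $\mu_1=\mu_0-8\rho-\rho^2H'>0$, then $\beta=\ln R/(2\ln(1/\rho))$ is attainable with $D+2$ states.*

*Proof.* Call the given family depth 1. From a family $(x'_t,p'_t,y'_t)$ of depth $h-1$, form one of depth $h$. Its indices are the pairs $(a,t)$ in lexicographic order, and its triples are

$$x=x_a+\rho x'_t,\qquad p=p_a+\rho p'_t,\qquad y=y_a+\rho\,p_a\cdot x'_t+\rho^2y'_t.$$

Expanding gives

$$F_h\big((a,t),(b,s)\big)=F(a,b)+\rho\big[(p_b-p_a)\cdot x'_s-p'_t\cdot(x_b-x_a)\big]+\rho^2F_{h-1}(t,s).$$

By induction, all $x$ and $p$ have norm at most 2. So the bracket is at most 8 in absolute value, and $|F_h|\le H'$.

If $a\ne b$, the entry has the sign of $b-a$ and magnitude at least $\mu_1$. If $a=b$, it equals $\rho^2F_{h-1}(t,s)$. Thus for $n=R^h$, every off-diagonal entry has the required sign and magnitude at least $\mu_1\rho^{2h}=\mu_1n^{-1/\beta}$. The diagonal is zero.

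The points $(x,y)\in\mathbb R^{D+1}$ are bounded independently of $h$, so they lie in a fixed rational simplex with $D+2$ vertices. Let $\varphi_s$ be the barycentric coordinates of point $s$. Row $t$ of $F_h$ is an affine function of the point, with bounded coefficients. Let $\psi_t$ list its values at the vertices, divided by one sufficiently large constant. This is the required ladder. The recursion has depth $O(\log n)$, which gives the bounds on time and bit length. ∎

**Lemma 3.** *The value $\beta=1$ is attainable with two states, some $\beta>1$ with three states, and $\beta=\Omega(S^{1/3}/\log S)$ with $S$ states.*

*Proof.* **Two states.** Take $\varphi_s=(1-s/n,\ s/n)$ and $\psi_t=(-t/n,\ 1-t/n)$. Then $\psi_t\cdot\varphi_s=(s-t)/n$.

**Three states.** Take $D=1$ and $R=42000$. For $a\equiv0,1,2,3\pmod4$ respectively, let $(x_a,\ p_a,\ y_a-a)$ be

$$(0,0,0),\qquad(1,0,\tfrac18),\qquad(1,\tfrac12,\tfrac28),\qquad(0,\tfrac12,-\tfrac18).$$

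Direct substitution gives $F(a,a+1)=-F(a+1,a)=\frac98$. For all pairs, $|F(a,b)-(b-a)|\le\frac78$. So we may take $\mu_0=\frac98$ and $H=R$.

For $\rho=1/200$ we get $\mu_1>1.125-0.04-1.051>0$. Lemma 2 yields $\beta=\ln42000/\ln40000>1$.

**Many states.** Let $R=2^L$, and identify indices with $L$-bit strings. Using orthonormal vectors $e_z$ indexed by strings, put

$$x_a=\frac1{\sqrt L}\sum_{l=1}^Le_{a_1\cdots a_l},\qquad p_a=\frac1{\sqrt L}\sum_{l=1}^L(2a_l-1)\,e_{a_1\cdots a_{l-1}(1-a_l)}.$$

These are unit vectors. Only the first differing bit contributes to a product, so $-p_a\cdot x_b=\operatorname{sign}(b-a)/L$.

The Johnson–Lindenstrauss lemma [7] maps any $n$ unit vectors into dimension $O(\xi^{-2}\log n)$, changing all inner products and squared norms by at most $\xi$. Apply it with $\xi=1/(8L)$, which gives $D=O(L^3)$. Halve the images and set $y_a=0$. All norms are now below 1, and $\operatorname{sign}(b-a)F(a,b)\ge3/(16L)$ for $a\ne b$.

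After a small rational perturbation we may take $\mu_0=1/(8L)$ and $H=2$. The choice $\rho=1/(200L)$ gives $\mu_1>0$, and Lemma 2 yields $\beta=L\ln2/(2\ln(200L))$. For large $S$, take $L=\Theta(S^{1/3})$ with $D+2\le S$. Small $S$ is covered by $\beta=1$. ∎

**Lemma 4.** *If (4) holds for some $y$ and some $w\in[0,1]$, with $\eta$ as in (5), then the formula is satisfiable.*

*Proof.* Round $w$ one digit at a time. Put $r_i=(w-\sum_{l<i}\theta_lt_l)/\theta_i$, and let $t_i$ be a digit nearest to $r_i$. For every digit $a\ne t_i$, the number $a-r_i$ has the sign of $a-t_i$ and at least half its magnitude. Also $|\theta_ir_i|\le1$.

Put $z_i(a)=\psi_{t_i}\cdot\varphi_a\in[-1,1]$ and $D_i(a)=(a-t_i)z_i(a)$. The ladder property gives, for all digits $a$,

$$D_i(a)\ge\mu|a-t_i|,\qquad D_i(a)\ge|z_i(a)|,\qquad(a-r_i)z_i(a)\ge D_i(a)/2. \tag{6}$$

For each $T$, choose a distribution on $A_T$ under which the mean intended value is within $\ell_1$ distance $\eta$ of $y_T$. Write $\mathbb E_T$ for its expectation, and let

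$$\Delta_i=\max_{T\ni i}\mathbb E_TD_i(x_i).$$

Fix $i$ and abbreviate $\psi=\psi_{t_i}$. Take the inner product of $\psi$ with the residual in (4), and substitute $w=\sum_{l<i}\theta_lt_l+\theta_ir_i$. This gives

$$\sum_{l<i}\theta_l\,\psi\cdot(My_{il}-t_ly_i)+\theta_i\,\psi\cdot(My_{ii}-r_iy_i)+\sum_{l>i}\theta_lM\,\psi\cdot y_{il}\le S_0\eta.$$

Replace the term with index $l$ by its mean under some $T\supseteq\{i,l\}$. For $l=i$, use a set $T$ that attains $\Delta_i$. The error is at most $\eta$ for $l=i$, and at most $M\theta_l\eta$ for each other $l$. The total error is at most $2\eta$.

By (6), the new terms obey the following bounds.

- For $l<i$, we have $\theta_l\mathbb E_T[(x_l-t_l)z_i(x_i)]\ge-\theta_l\Delta_l/\mu$.
- For $l=i$, we have $\theta_i\mathbb E_T[(x_i-r_i)z_i(x_i)]\ge\theta_i\Delta_i/2$.
- For $l>i$, we have $\theta_l\mathbb E_T[x_lz_i(x_i)]\ge-M\theta_l\Delta_i$. Here $\sum_{l>i}M\theta_l\le\theta_i/7$.

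Since $\frac12-\frac17>\frac13$, it follows that

$$\theta_i\Delta_i\le3(S_0+2)\eta+\frac3\mu\sum_{l<i}\theta_l\Delta_l.$$

Induction, with $\mu\le1$, gives $\theta_i\Delta_i\le3(S_0+2)\eta\,(4/\mu)^{i-1}$. By (5) and (6), for every $T$ and every $i\in T$,

$$\Pr\nolimits_T[x_i\ne t_i]\le\Delta_i/\mu\le\tfrac34(S_0+2)\eta\,(32M/\mu)^k=\frac3{4q}.$$

By the union bound, the tuple $(t_i)_{i\in T}$ has positive probability, so it belongs to $A_T$. Every clause lies inside some $T$. Hence the digits $t_1,\dots,t_k$ satisfy the formula. ∎
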